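# On the loss from restricting the number of branches in NLP problems arising in parametric Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active index of a parametric Semi-infinite Programming (SIP) problem may split into several branches. Kostyukova, Tchemisova and Kurdina associate with this splitting a Nonlinear Programming (NLP) problem whose integer parameters are the numbers of branches. We ask how much its optimal value increases when too few branches are allowed. Suppose that the index space has dimension $p$, and that the Hessian with respect to the index is nonpositive on the cone of admissible velocities and has at most $\nu\ge1$ positive eigenvalues. With $k\le p$ branches, the worst-case loss, relative to the quadratic cost of the mean velocity, is of order $(1-k/p)\rho_\nu(k)$. Here $\rho_1(k)=k^{-2}$, $\rho_2(k)=(1+\ln k)/k$, and $\rho_\nu(k)=k^{-1/(\nu-1)}$ for $\nu\ge3$. The constant is absolute in the lower estimate and is $O(\sqrt\nu)$ in the upper one. When the Hessian is strictly negative on the cone, a greedy algorithm attains this order for each fixed $\nu$. We also find the exact worst-case loss relative to the total gain from splitting a fixed mean velocity.

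**Keywords:** Nonlinear Programming (NLP); Semi-infinite Programming (SIP); parametric problems; copositive matrices; inertia; error bounds

**AMS Subject Classification:** 90C20, 90C26, 90C31, 90C34

## 1. Introduction

Semi-infinite Programming (SIP) is concerned with minimization over finitely many variables under an infinite family of constraints (see [3, 7]). When the data depend on a parameter $\varepsilon$, the problem takes the form

$$(SIP(\varepsilon)):\qquad \min_{\varkappa}\ c(\varkappa,\varepsilon)\quad\text{s.t.}\quad f(\varkappa,\tau,\varepsilon)\le0\ \ \forall\,\tau\in T\subset\mathbb R^p .$$

Each active index $\tau_j$ maximizes $f$ over $T$. If $\tau_j$ lies at a corner of $T$, the Hessian $D_j$ of $f$ with respect to $\tau$ may nevertheless have positive eigenvalues. A perturbation of $\varepsilon$ can then split $\tau_j$ into several active indices, which we call *branches*.

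To describe this effect, Kostyukova, Tchemisova and Kurdina [10] introduced an NLP problem $P(p_j,j\in J)$. The integer $p_j$ is the number of branches assigned to $\tau_j$, and the variables include the velocities and the multipliers of the branches. They showed that the optimal value is nonincreasing in the parameters and stops changing when the "right" values are reached [10, Lemmas 4.2, 4.3]. Conditions for the existence of these values, and algorithms for finding them, are given in [10, 11].

These results do not say how much is lost with fewer branches. The loss has a direct meaning: it measures how much the best discretization of a linear-quadratic SIP problem deteriorates when the number of nodes is limited (see Remark 1).

We show that the loss is controlled by the number $\nu$ of positive eigenvalues of $D_j$. For real $k\ge1$, set

$$\rho_1(k)=\frac1{k^2},\qquad \rho_2(k)=\frac{1+\ln k}{k},\qquad \rho_\nu(k)=k^{-1/(\nu-1)},\ \ \nu\ge3. \tag{1}$$

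Let $\mathcal E(\nu,p,k)$ be the worst-case loss with $k$ branches, divided by the quadratic cost of the mean velocity (Definition 1). Our main result is that, with an absolute constant $C$,

$$\frac1C\Big(1-\frac kp\Big)\rho_\nu(k)\ \le\ \mathcal E(\nu,p,k)\ \le\ C\sqrt{\nu+1}\,\Big(1-\frac kp\Big)\rho_\nu(k) \tag{2}$$

for all $\nu\ge1$ and $1\le k\le p$. Thus a given relative accuracy is reached with a number of branches that does not depend on $p$, on the cone of admissible velocities, or on the sizes of the eigenvalues.

Convex combinations with a limited number of terms have been studied for general functions. Bi and Tang [2] use them to estimate duality gaps, and Aybas and Turkel [1] obtain tight bounds on the value of one more term. Those bounds do not involve inertia.

Inertia is central to the approximation of nonconvex quadratic problems by Vavasis [14] (see also [4]), where the $\nu$ concave directions of a bounded feasible set are divided by a grid. With $k$ cells this gives an error of order $k^{-2/\nu}$. Kartowsky and Tal [9] establish the same order for merging points of a $\nu$-dimensional simplex with an entropy cost. In our problem the feasible set is a cone, and the only scale is the value of the quadratic form at one point. By (2), the order $k^{-2/\nu}$ then fails for every $\nu\ge2$.

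The main step of the proof replaces a copositive form of arbitrary rank by the function $\sqrt{1-\|v\|^2}$ on the unit ball of $\mathbb R^\nu$. The three regimes in (1) come from the boundary of this ball. Related effects are known for the metric entropy of convex functions on a ball [6] and for quantization on the hyperbolic plane [8]. We are not aware of earlier quantitative estimates of the loss in the problem $P(p_j,j\in J)$.

Section 2 states the problem, and section 3 reduces it to decompositions of a vector in a cone. The two sides of (2) are proved in sections 4 and 5. In section 6 we find the exact constant for a second normalization of the loss. An algorithm and an example are given in sections 7 and 8, and conclusions in section 9. The Appendix contains a counting argument.

## 2. Problem statement

Let $J$ and $I=I_1\cup I_2$, $I_1\cap I_2=\emptyset$, be finite index sets. The data are

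$$D\in\mathbb R^{n\times n},\ \ c\in\mathbb R^n;\qquad q_i\in\mathbb R^n,\ \ \omega_i\in\mathbb R,\ \ i\in I;$$

$$D_j\in\mathbb R^{p\times p},\ \ A_j\in\mathbb R^{n\times p},\ \ c_j\in\mathbb R^p,\ \ m_j>0,\ \ K(j)=\{t\in\mathbb R^p: B_jt\le0\},\ \ j\in J.$$

As in [10], the matrices $D$ and $D_j$ are symmetric, $D$ is positive semidefinite, and

$$t^TD_jt\le0\quad\forall\,t\in K(j),\ j\in J. \tag{3}$$

For integers $p_j\ge1$, the problem $P(p_j,j\in J)$ is

$$\begin{aligned}
&\min\ F(\xi):=\frac12x^TDx-\sum_{j\in J}\sum_{a=1}^{p_j}y_{aj}\Big(\frac12t_{aj}^TD_jt_{aj}+c_j^Tt_{aj}\Big)-\sum_{i\in I}\omega_iy_i,\\
&\text{s.t. } Dx+\sum_{j\in J}A_j\sum_{a=1}^{p_j}y_{aj}t_{aj}+\sum_{i\in I}q_iy_i+c=0,\qquad y_i\ge0,\ i\in I_2,\\
&\qquad \sum_{a=1}^{p_j}y_{aj}=m_j,\quad y_{aj}\ge0,\quad t_{aj}\in K(j),\quad a=1,\dots,p_j,\ j\in J.
\end{aligned}\tag{4}$$

The vector $\xi$ consists of $x$, the velocities $t_{aj}$, and the weights $y_{aj}$ and $y_i$. We write $val(P)$ for the infimum in a problem $P$, and do not assume that it is attained.

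For a feasible $\xi$, define the *mean velocity* and its *quadratic cost*:

$$\bar t_j(\xi):=\frac1{m_j}\sum_a y_{aj}t_{aj},\qquad R_j(\xi):=-\frac{m_j}2\,\bar t_j(\xi)^TD_j\bar t_j(\xi)\ge0. \tag{5}$$

Thus $R_j(\xi)$ is the quadratic term that the index $j$ would contribute to $F$ if it moved with velocity $\bar t_j(\xi)$ without splitting.

*Remark 1.* Consider the linear-quadratic SIP problem (cf. [11])

$$\begin{aligned}
&\min\ \frac12x^TDx+c^Tx+\sum_{j\in J}m_j\lambda_j,\\
&\text{s.t. } q_i^Tx+\omega_i=0,\ i\in I_1;\qquad q_i^Tx+\omega_i\le0,\ i\in I_2;\\
&\qquad \frac12t^TD_jt+(c_j+A_j^Tx)^Tt\le\lambda_j\quad\forall\,t\in K(j),\ j\in J,
\end{aligned}$$

and suppose that the constraints indexed by $I$ are consistent. Replace each $K(j)$ by $p_j$ nodes $t_{aj}$. The dual [5] of the resulting convex quadratic problem maximizes $-F$ under the constraints of (4), with these nodes fixed. Hence $-val(P(p_j,j\in J))$ is the supremum of the lower bounds given by such discretizations.

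Our aims are

- to estimate $val(P(p_j,j\in J))-F(\xi)$ in terms of the numbers $R_j(\xi)$, where $\xi$ is a feasible solution with any number of branches;
- to show that, for fixed inertia, the order of the estimate cannot be improved;
- to construct feasible solutions that attain this order.

Throughout, $C:=12000$. We have not tried to optimize this number. We will use that each $\rho_\nu$ is nonincreasing and satisfies

$$\rho_\nu(1)=1,\qquad \rho_\nu(2k)\ge\rho_\nu(k)/4. \tag{6}$$

## 3. Reduction of the problem $P(p_j,j\in J)$

Let $K\subset\mathbb R^p$ be a polyhedral cone, and let $Q$ be a symmetric matrix with $t^TQt\ge0$ on $K$. Denote

$$[t]:=\sqrt{t^TQt},\qquad t\in K.$$

This function is positively homogeneous, but need not satisfy the triangle inequality.

A *decomposition* of $u\in K$ is a representation $u=u_1+\dots+u_k$ with $u_a\in K$. Zero terms are allowed. Its *cost* is $\sum_a[u_a]$. Let $g_k(u)$ be the infimum of the costs of decompositions with $k$ terms, so that

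$$[u]=g_1(u)\ge g_2(u)\ge\dots\ge0 .$$

For a set $S$ of labels we write $u(S):=\sum_{a\in S}u_a$, and use the same notation for sums of numbers.

**Lemma 3.1.** *For $u\in K$ and $m>0$,*

$$\inf\Big\{\sum_{a=1}^k y_a[t_a]^2:\ \sum_{a=1}^k y_at_a=u,\ \sum_{a=1}^k y_a=m,\ y_a\ge0,\ t_a\in K\Big\}=\frac{g_k(u)^2}{m}.$$

*The infimum is the same if all $y_a$ are required to be positive.*

*Proof.* The vectors $u_a=y_at_a$ form a decomposition of $u$. The Cauchy–Schwarz inequality gives $(\sum_a[u_a])^2\le m\sum_a y_a[t_a]^2$.

Conversely, take a decomposition of cost $G$ and a number $\eta>0$. Set $y_a=m([u_a]+\eta)/(G+k\eta)$ and $t_a=u_a/y_a$. These are admissible, and

$$\sum_a y_a[t_a]^2=\sum_a\frac{[u_a]^2}{y_a}\le \frac{G(G+k\eta)}m.$$

It remains to let $\eta\to0$. ∎

The next lemma is the usual Carathéodory argument.

**Lemma 3.2.** *Any decomposition of $u$ can be replaced by one with at most $p$ terms and no larger cost. Hence $g_k(u)=g_p(u)$ for $k\ge p$.*

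*Proof.* If there are more than $p$ terms, then $\sum_a\lambda_au_a=0$ for some $\lambda\ne0$. Changing the sign of $\lambda$ if necessary, we have $\sum_a\lambda_a[u_a]\ge0$ and $\max_a\lambda_a>0$. Scale $\lambda$ so that this maximum is 1. The vectors $(1-\lambda_a)u_a$ form a decomposition of no larger cost, and one of them is zero. Delete it and repeat. ∎

Let $g_k^j$ denote the function $g_k$ for $K=K(j)$ and $Q=-D_j$.

**Proposition 3.3.** *Let $\xi$ be feasible in $P(\bar p_j,j\in J)$ for some integers $\bar p_j\geq1$, and set $u^j=m_j\bar t_j(\xi)$. Then $R_j(\xi)=g_1^j(u^j)^2/(2m_j)$, and for all $p_j\ge1$,*

$$val(P(p_j,j\in J))\le F(\xi)+\sum_{j\in J}\frac{g^j_{p_j}(u^j)^2-g^j_p(u^j)^2}{2m_j}. \tag{7}$$

*Proof.* The first statement follows from (5). Keep $x$ and $y_i$, $i\in I$, and replace the branches of each index $j$ by $p_j$ branches with the same total weight and the same mean velocity. Feasibility is preserved, and only the terms $-\frac12\sum_a y_{aj}t_{aj}^TD_jt_{aj}$ of $F$ change. By Lemmas 3.1 and 3.2, the old term is at least $g_p^j(u^j)^2/(2m_j)$. The new one can be made arbitrarily close to $g^j_{p_j}(u^j)^2/(2m_j)$. ∎

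Nothing is lost in this reduction. Given $K$, $Q$ and $u$, take the data

$$J=\{1\},\ \ I=\emptyset,\ \ n=p,\ \ D=0,\ \ A_1=E,\ \ c=-u,\ \ c_1=0,\ \ m_1=1,\ \ K(1)=K,\ \ D_1=-Q, \tag{8}$$

where $E$ is the identity matrix. Write $P(k)$ for the corresponding problem with $p_1=k$. By Lemma 3.1,

$$val(P(k))=\tfrac12g_k(u)^2,\qquad R_1(\xi)=val(P(1))\ \text{ for every feasible }\xi. \tag{9}$$

**Definition 1.** For $\nu\ge1$ and $1\le k\le p$, the *worst-case relative loss* is

$$\mathcal E(\nu,p,k):=\sup\frac{g_k(u)^2-g_p(u)^2}{[u]^2}.$$

The supremum is over all $K\subset\mathbb R^p$ and $Q$ as above such that $Q$ has at most $\nu$ negative eigenvalues, and over all $u\in K$ with $[u]>0$.

If $Q$ has no negative eigenvalues, then $[\,\cdot\,]$ satisfies the triangle inequality and there is no loss.

## 4. An upper estimate of the loss

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^\nu$, and let

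$$\varphi(v):=\sqrt{1-\|v\|^2},\qquad v\in\mathbb B.$$

The graph of $\varphi$ consists of the points $\sigma(\theta,z):=(z\cos\theta,\ \sin\theta)$ with $\|z\|=1$ and $0\le\theta\le\pi/2$. They satisfy

$$\|\sigma(\theta,z)-\sigma(\theta',z')\|^2=2-2\cos(\theta-\theta')+\cos\theta\cos\theta'\,\|z-z'\|^2. \tag{10}$$

For an integer $L\ge1$ and $i=1,\dots,L$, fix an inclusion-maximal set $Z_i=Z_i(L)$ of unit vectors of $\mathbb R^\nu$ with mutual distances at least $i/L^2$. By maximality, every unit vector is within distance $i/L^2$ of $Z_i$. Denote $\Gamma(L):=\sum_{i=1}^L|Z_i|$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Let $k\ge1$ be an integer.*

*(a) Either $\rho_\nu(k)>1/12$, or there is an $L$ with $\Gamma(L)\le k$ and $L^{-2}\le48\rho_\nu(k)$.*

*(b) There is an $L$ with $\Gamma(L)\ge k$ and $L^{-2}\ge\rho_\nu(k)/16$.*

We first approximate $\varphi$ by tangent planes.

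**Lemma 4.2.** *For every integer $k\ge1$ there are at most $k$ affine functions $\ell_r$ such that*

$$\varphi(v)\le\min_r\ell_r(v)\le\varphi(v)+288\rho_\nu(k)\qquad\forall\,v\in\mathbb B .$$

*Proof.* If $\rho_\nu(k)>1/12$, take the constant function 1. Otherwise take $L$ from Lemma 4.1(a). Set $\theta_i=\frac\pi2(i/L)^2$ for $i=0,\dots,L$, and

$$\ell_{i,z}(v):=\frac{1-z^Tv\cos\theta_i}{\sin\theta_i},\qquad z\in Z_i,\ \ i=1,\dots,L.$$

Write $(v,\varphi(v))=\sigma(\theta,z')$. Then

$$\ell_{i,z}(v)-\varphi(v)=\frac{\|\sigma(\theta_i,z)-\sigma(\theta,z')\|^2}{2\sin\theta_i}\ge0 .$$

Choose $i$ with $\theta_{i-1}\le\theta\le\theta_i$, and $z\in Z_i$ with $\|z-z'\|\le i/L^2$. Since $\theta_i-\theta\le\pi i/L^2$, formula (10) bounds the numerator by $(\pi^2+1)i^2/L^4$. Also $\sin\theta_i\ge i^2/L^2$. Hence the difference is at most $6/L^2\le288\rho_\nu(k)$. ∎

In the next two lemmas, $Q$ has at most $\nu$ negative eigenvalues. We show that a decomposition in which every pair violates the triangle inequality can be modelled in $\mathbb B$. The spectral decomposition of $Q$ itself gives no control in terms of $[u]$. We use instead the Gram matrix of the terms, normalized by its row sums as in spectral graph partitioning (see e.g. [13]).

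**Lemma 4.3.** *Let $u=u_1+\dots+u_N$, $N\ge2$, be a decomposition such that*

$$[u_a+u_b]>[u_a]+[u_b]\qquad\text{for all } a\ne b. \tag{11}$$

*Then there exist numbers $w_a>0$ and points $v_a\in\mathbb B$ such that*

$$[u_a]=w_a\varphi(v_a),\qquad u_a^TQu_b\le w_aw_b(1-v_a^Tv_b)\quad\forall\,a,b, \tag{12}$$

$$\sum_{a=1}^N w_a\le\sqrt{\nu+1}\,[u]. \tag{13}$$

*Proof.* Set $M_{ab}=u_a^TQu_b$ and $d_a=\sum_bM_{ab}$. By (11), $M_{ab}>[u_a][u_b]\ge0$ for $a\ne b$. Therefore

$$d_a>0,\qquad d_a\ge[u_a]\sum_b[u_b],\qquad \sum_ad_a=[u]^2.$$

Since $M_{aa}=[u_a]^2$, the second relation implies

$$\sum_aM_{aa}/d_a\le1. \tag{14}$$

The symmetric matrix $\widehat M=(M_{ab}/\sqrt{d_ad_b})$ is similar to the stochastic matrix $(M_{ab}/d_a)$, so its eigenvalues lie in $[-1,1]$. It has the form $U^TQU$, so at most $\nu$ of them are negative. Thus $\widehat M=\widehat M_+-\widehat M_-$, where both matrices are positive semidefinite and $\widehat M_-$ has rank and trace at most $\nu$.

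Representing these two matrices as Gram matrices and undoing the normalization, we obtain $\alpha_a\in\mathbb R^N$ and $\beta_a\in\mathbb R^\nu$ with

$$M_{ab}=\alpha_a^T\alpha_b-\beta_a^T\beta_b,\qquad \sum_a\|\beta_a\|^2/d_a\le\nu. \tag{15}$$

Set $w_a=\|\alpha_a\|$. Then $w_a^2=M_{aa}+\|\beta_a\|^2\ge\|\beta_a\|^2$. If $w_a$ were zero, the $a$-th row of $M$ would vanish, contrary to $d_a>0$. Hence $v_a:=\beta_a/w_a$ is defined and belongs to $\mathbb B$.

Relations (12) follow from (15) and $\alpha_a^T\alpha_b\le w_aw_b$. Finally, by (14) and (15),

$$\Big(\sum_aw_a\Big)^2\le\Big(\sum_ad_a\Big)\sum_a\frac{M_{aa}+\|\beta_a\|^2}{d_a}\le(\nu+1)[u]^2 .$$

The lemma is proved. ∎

The next proof borrows the device of merging only terms of small weight from the analysis of channel degrading (see [9] and the references there).

**Lemma 4.4.** *Let $u=u_1+\dots+u_N$ be any decomposition, and let $1\le k\le N$. There is a partition of $\{1,\dots,N\}$ into nonempty sets $S_1,\dots,S_k$ such that*

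$$\sum_{r=1}^k[u(S_r)]\le\sum_{a=1}^N[u_a]+\frac C2\sqrt{\nu+1}\,\Big(1-\frac kN\Big)\rho_\nu(k)\,[u]. \tag{16}$$

*Proof.* We use induction on $N$, the case $N=k$ being trivial. Let $N>k$. If some pair violates (11), replace it by its sum. The cost does not increase, and the induction hypothesis gives (16), because $1-k/(N-1)\le1-k/N$.

Suppose now that (11) holds. Take $w_a$ and $v_a$ from Lemma 4.3, and set

$$W=\sum_aw_a,\qquad k'=\lceil k/2\rceil,\qquad \eta=288\rho_\nu(k').$$

By (6), $\eta\le1152\rho_\nu(k)$. Apply Lemma 4.2 with $k'$, and give each label $a$ a colour $r$ for which $\ell_r(v_a)\le\varphi(v_a)+\eta$.

Let $S$ be a nonempty set of labels of one colour $r$, and let $\bar v=\sum_{a\in S}w_av_a/w(S)$. Summing the inequalities in (12) over $a,b\in S$ gives $[u(S)]\le w(S)\varphi(\bar v)$. Hence

$$[u(S)]\le w(S)\,\ell_r(\bar v)=\sum_{a\in S}w_a\ell_r(v_a)\le\sum_{a\in S}[u_a]+\eta\,w(S). \tag{17}$$

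Keep as singletons the $k-k'$ labels with the largest $w_a$. Every other label satisfies

$$w_a\le \frac W{k-k'+1}\le\frac{2W}k .$$

There are $N-k+k'$ such labels, and they have at most $k'$ colours. They can therefore be divided into exactly $k'$ nonempty sets, each of one colour. Together with the singletons, this gives a partition $S_1,\dots,S_k$.

Since $\sum_r(|S_r|-1)=N-k$, the sets with more than one element contain at most $2(N-k)$ labels in all. Their total weight is at most

$$W\min\Big\{1,\frac{4(N-k)}k\Big\}\le W\Big(\frac{N-k}N\cdot1+\frac kN\cdot\frac{4(N-k)}k\Big)=5W\Big(1-\frac kN\Big).$$

Apply (17) to these sets and use (13). As $5\cdot1152\le C/2$, we obtain (16). ∎

**Theorem 4.5.** *Suppose that (3) holds and that $D_j$ has at most $\nu_j\ge1$ positive eigenvalues, $j\in J$. Let $\xi$ be feasible in $P(\bar p_j,j\in J)$ for some integers $\bar p_j\ge1$. Then, for all $1\le p_j\le p$,*

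$$val(P(p_j,j\in J))\le F(\xi)+C\sum_{j\in J}\sqrt{\nu_j+1}\,\Big(1-\frac{p_j}p\Big)\rho_{\nu_j}(p_j)\,R_j(\xi). \tag{18}$$

*The right-hand inequality in (2) also holds.*

*Proof.* Apply Lemma 4.4 with $N=p$ and take the infimum over decompositions. Multiply the resulting bound for $g_k(u)-g_p(u)$ by $g_k(u)+g_p(u)\le2[u]$. This gives

$$g_k(u)^2-g_p(u)^2\le C\sqrt{\nu+1}\,\Big(1-\frac kp\Big)\rho_\nu(k)\,[u]^2 .$$

The statements now follow from Proposition 3.3 and Definition 1. ∎

When $\xi$ is an optimal solution for the right values of the parameters, (18) bounds the loss caused by replacing these values with $p_j$.

## 5. On sharpness of the estimate

The extremal data are built on the nonnegative orthant. Let $e_1,\dots,e_p$ be the coordinate vectors.

**Lemma 5.1.** *Let $v_1,\dots,v_p\in\mathbb R^\nu$ satisfy $\|v_a\|<1$, and set*

$$K=\mathbb R^p_+,\qquad Q=(1-v_a^Tv_b)_{a,b=1}^p,\qquad h_a=\varphi(v_a). \tag{19}$$

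*Then $Q$ has positive entries and at most $\nu$ negative eigenvalues, and $[t+t']\ge[t]+[t']$ on $K$.*

*Moreover, let $u=\sum_au_a$, where $u_a=\mu_ae_a$ and $\mu_a\ge0$. Then $g_k(u)$ is the minimum of $\sum_r[u(S_r)]$ over the partitions of $\{1,\dots,p\}$ into at most $k$ sets, and $g_p(u)=\sum_a\mu_ah_a$.*

*Proof.* The entries are positive because $\|v_a\|<1$. The matrix $Q$ is a positive semidefinite matrix minus a Gram matrix of rank at most $\nu$, which bounds its number of negative eigenvalues.

For $t=\sum_a\lambda_ae_a\in K\setminus\{0\}$,

$$[t]=\Big(\sum_a\lambda_a\Big)\,\varphi\Big(\frac{\sum_a\lambda_av_a}{\sum_a\lambda_a}\Big). \tag{20}$$

Since $\varphi$ is concave, $[\,\cdot\,]$ is concave on $K$. Being positively homogeneous, it is superadditive.

The decompositions of $u$ with $k$ terms form a product of $p$ simplices, one for each coordinate. The cost is concave, so it attains its minimum at a vertex. At a vertex each coordinate is assigned entirely to one term, so the vertices correspond to partitions. By superadditivity, the partition into singletons has the smallest cost. ∎

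**Theorem 5.2.** *For all $\nu\ge1$ and $1\le k<p$, there exist data of the form (8), (19) such that*

$$val(P(k))-val(P(p))\ \ge\ \frac1C\Big(1-\frac kp\Big)\rho_\nu(k)\,val(P(1))\ >\ 0 .$$

*Consequently, (2) holds for all $\nu\ge1$ and $1\le k\le p$.*

*Proof.* Set $N=\min\{p,2k\}$, so that $1-k/N\ge\frac12(1-k/p)$. By Lemma 4.1(b) and (6), there is an $L$ with $\Gamma(L)\ge N$ and

$$\eta:=\frac1{20L^2}\ge\frac{\rho_\nu(N)}{320}\ge\frac{\rho_\nu(k)}{1280}. \tag{21}$$

Choose $N-1$ distinct points $\sigma_a=(v_a,h_a)$ among the points

$$\sigma(i^2/L^2,z),\qquad z\in Z_i,\ \ i=1,\dots,L.$$

We call $i$ the *level* of such a point. For $a\ge N$, set $\sigma_a=(v_a,h_a)=(0,1)$. Define $K$ and $Q$ by (19).

We claim that

$$\|\sigma_a-\sigma_b\|^2\ge2\eta(h_a+h_b)+\eta^2,\qquad 1\le a<b\le N. \tag{22}$$

If $b=N$, the left-hand side is $2-2h_a\ge2-2\sin1>0.3$. The right-hand side is at most $1/5+1/400$.

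Let $b<N$, and let $i$ be the larger of the two levels. Then $h_a+h_b\le2i^2/L^2$, so the right-hand side of (22) is at most

$$\frac{i^2}{5L^4}+\frac1{400L^4}\le\frac{i^2}{4L^4}.$$

If the levels differ, the angles differ by some $\Delta\in[i/L^2,1]$. The first part of (10) is then $2-2\cos\Delta\ge\Delta^2/4\ge i^2/(4L^4)$. If the levels coincide, the last term of (10) is at least $(\cos1)^2\,i^2/L^4\ge i^2/(4L^4)$. This proves (22).

It follows that, for $1\le a<b\le N$,

$$[e_a+e_b]^2=(h_a+h_b)^2+\|\sigma_a-\sigma_b\|^2\ge(h_a+h_b+\eta)^2. \tag{23}$$

Take $u=e_1+\dots+e_{N-1}+Ne_N$, with coordinates $\mu_a$. Any set $S\subset\{1,\dots,N\}$ contains $\lfloor|S|/2\rfloor\ge(|S|-1)/2$ disjoint pairs. By (23) and superadditivity,

$$[u(S)]\ge\sum_{a\in S}\mu_ah_a+\frac\eta2(|S|-1).$$

Lemma 5.1 now gives $g_k(u)-g_p(u)\ge\eta(N-k)/2$. Also $g_p(u)\ge\mu_Nh_N=N$, and $[u]\le2N$ by (20). Hence

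$$\frac{g_k(u)^2-g_p(u)^2}{[u]^2}\ge\frac{2N\cdot\eta(N-k)/2}{4N^2}=\frac\eta4\Big(1-\frac kN\Big)\ge\frac{\rho_\nu(k)}{10240}\Big(1-\frac kp\Big),$$

where the last step uses (21). Together with (9), this proves the first statement and the left-hand inequality in (2) for $k<p$. For $k=p$ all three terms of (2) vanish. The theorem is proved. ∎

Inverting the functions (1), we obtain the number of branches needed for a given accuracy.

**Corollary 5.3.** *Fix $\nu\ge1$. Let $k_\nu(\delta)$ be the least $k$ such that $\mathcal E(\nu,p,k)\le\delta$ for all $p\ge k$. As $\delta\to0$, up to factors depending only on $\nu$,*

$$k_1(\delta)\asymp\delta^{-1/2},\qquad k_2(\delta)\asymp\delta^{-1}\ln(1/\delta),\qquad k_\nu(\delta)\asymp\delta^{-(\nu-1)},\ \ \nu\ge3 .$$

## 6. The loss as a fraction of the gain from splitting

The loss can also be compared with the total gain $g_1(u)^2-g_p(u)^2$. For this normalization the best constant can be found exactly, and it is the same for all $\nu\ge1$. The proof averages over subsets with weights proportional to their mass, as in Midzuno's sampling scheme [12].

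**Theorem 6.1.** *Let $p\ge2$ and $1\le k\le p$. For all $K$, $Q$ and $u$ as in section 3,*

$$g_k(u)^2-g_p(u)^2\le\frac{p-k}{p-1}\big(g_1(u)^2-g_p(u)^2\big). \tag{24}$$

*The constant cannot be reduced, even if $K=\mathbb R^p_+$ and $Q$ has positive entries and at most one negative eigenvalue.*

*Proof.* We may assume $k<p$. Take $t_a\in K$ and $y_a>0$, $a=1,\dots,p$, with $\sum_ay_a=1$ and $\sum_ay_at_a=u$. Set $\Phi=\sum_ay_a[t_a]^2$.

Replace the branches in a set $S$ by one branch with their total weight and mean velocity. This changes $\Phi$ by

$$\Delta(S)=-\frac1{y(S)}\sum_{a,b\in S,\ a<b}y_ay_b\,(t_a-t_b)^TQ(t_a-t_b).$$

In particular, $\Delta(\{1,\dots,p\})=[u]^2-\Phi$. Summing over all sets of size $s=p-k+1$, we get

$$\sum_{|S|=s}y(S)\Delta(S)=\binom{p-2}{s-2}\big([u]^2-\Phi\big),\qquad \sum_{|S|=s}y(S)=\binom{p-1}{s-1}.$$

Hence one of these sets satisfies $\Delta(S)\le\frac{p-k}{p-1}([u]^2-\Phi)$. Merging it leaves $k$ branches, so

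$$g_k(u)^2\le\Phi+\frac{p-k}{p-1}\big([u]^2-\Phi\big).$$

By Lemma 3.1 we can let $\Phi\to g_p(u)^2$, which proves (24).

For sharpness, use Lemma 5.1 with $\nu=1$, $v_a=\eta\gamma^a$ and $\mu_a=\gamma^{-2a}$, where $\gamma>1$ and $0<\eta<\gamma^{-p}$. For fixed $\gamma$ and $\eta\to0$, formula (20) gives, for nonempty $S$,

$$[u(S)]-\sum_{a\in S}\mu_ah_a=\frac{\eta^2}2V(S)+O(\eta^4),\qquad V(S):=\sum_{a,b\in S,\ a<b}\frac{\mu_a\mu_b}{\mu(S)}(\gamma^b-\gamma^a)^2 .$$

All the numbers $g_k(u)$ tend to $\sum_a\mu_a$. Therefore

$$\frac{g_k(u)^2-g_p(u)^2}{g_1(u)^2-g_p(u)^2}\ \longrightarrow\ \frac{\min\sum_rV(S_r)}{V(\{1,\dots,p\})}, \tag{25}$$

where the minimum is over the partitions into at most $k$ nonempty sets.

Now let $\gamma\to\infty$. For $a<b$ we have $\mu_b(\gamma^b-\gamma^a)^2\to1$. The ratio $\mu_a/\mu(S)$ tends to 1 if $a=\min S$, and to 0 for the other $a\in S$. Hence $V(S)\to|S|-1$, and the right-hand side of (25) tends to $(p-k)/(p-1)$. ∎

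By (7) and (24), the coefficient of $R_j(\xi)$ in (18) can be replaced by $(p-p_j)/(p-1)$. This is the better estimate when the number of branches is small.

## 7. Construction of a feasible solution with a given number of branches

The order in Theorem 4.5 is attained by greedy merging, the rule analysed for channels in [9]. It needs no eigenvalues and no knowledge of $\nu_j$. To recover the weights exactly, we use the following assumption, which is Assumption 2 of [10].

**Assumption 1.** *For all $j\in J$ and $t\in K(j)\setminus\{0\}$, we have $t^TD_jt<0$.*

Let $\xi$ be feasible in $P(\bar p_j,j\in J)$, and let $1\le p_j\le p$. The components $x$ and $y_i$, $i\in I$, are kept. For each $j\in J$, the following steps are performed with $K=K(j)$, $Q=-D_j$ and $u=m_j\bar t_j(\xi)$.

**Algorithm**

*Step 1.* Form the decomposition $u_a=y_{aj}t_{aj}$ of $u$. Reduce it to at most $p$ terms as in Lemma 3.2.

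*Step 2.* While there are more than $p_j$ terms, find a pair minimizing $[u_a+u_b]-[u_a]-[u_b]$ and replace it by its sum.

*Step 3.* Let $G$ be the cost of the resulting decomposition. If $G\ge[u]$, use one branch with weight $m_j$ and velocity $u/m_j$. Otherwise set $y_{aj}=m_j[u_a]/G$ and $t_{aj}=u_a/y_{aj}$ for the nonzero terms. Give any remaining branches zero weight and zero velocity.

**Theorem 7.1.** *Under Assumption 1 and the hypotheses of Theorem 4.5, the algorithm returns a feasible solution $\xi'$ of $P(p_j,j\in J)$ with*

$$F(\xi')\le F(\xi)+C\sum_{j\in J}(\nu_j+2)^{3/2}\Big(1-\frac{p_j}p\Big)\rho_{\nu_j}(p_j)\,R_j(\xi).$$

*Proof.* The total weights and mean velocities are preserved, so $\xi'$ is feasible. Fix $j$, and write $k=p_j$ and $\nu=\nu_j$. Let $G_0$ be the cost after Step 1.

A partition of $l+1$ labels into $l$ nonempty sets merges exactly one pair. By Lemma 4.4, the passage from $l+1$ to $l$ terms in Step 2 therefore raises the cost by at most $\frac C2\sqrt{\nu+1}\,[u]\,\rho_\nu(l)/(l+1)$.

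Direct integration of (1) gives $\int_k^\infty\rho_\nu(s)\,ds/s\le\nu\rho_\nu(k)$. Since $\rho_\nu$ is nonincreasing,

$$\sum_{l=k}^{p-1}\frac{\rho_\nu(l)}{l+1}\le\min\Big\{\frac{p-k}k,\ \nu+1\Big\}\rho_\nu(k)\le(\nu+2)\Big(1-\frac kp\Big)\rho_\nu(k).$$

In the last step the minimum is bounded by the average with weights $k/p$ and $1-k/p$. Hence

$$G-G_0\le\frac C2(\nu+2)^{3/2}\Big(1-\frac kp\Big)\rho_\nu(k)\,[u]. \tag{26}$$

Set $G'=\min\{G,[u]\}$. The quadratic term of the index $j$ equals $G'^2/(2m_j)$ in $F(\xi')$. By the Cauchy–Schwarz inequality, it is at least $G_0^2/(2m_j)$ in $F(\xi)$. If $G'\le G_0$, this term has not increased. Otherwise $G'^2-G_0^2\le2[u](G-G_0)$, and the statement follows from (26) and $R_j(\xi)=[u]^2/(2m_j)$. ∎

## 8. Example

Consider the data (8), (19) with $p=4$, $\nu=1$ and

$$(v_1,\dots,v_4)=\Big(-\frac{15}{17},-\frac5{13},\frac5{13},\frac{15}{17}\Big),\qquad u=(17,13,13,17)^T .$$

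The numbers $\mu_ah_a$ are $8,12,12,8$. Lemma 5.1 and (9) give the following values.

| $k$ | optimal partition | $g_k(u)$ | $val(P(k))$ |
|---|---|---|---|
| 1 | $\{1,2,3,4\}$ | $60$ | $1800$ |
| 2 | $\{1,2\},\{3,4\}$ | $20\sqrt5$ | $1000$ |
| 3 | $\{1\},\{2,3\},\{4\}$ | $42$ | $882$ |
| 4 | $\{1\},\{2\},\{3\},\{4\}$ | $40$ | $800$ |

Start the algorithm from the optimal solution of $P(4)$ given by $y_a=\mu_ah_a/40$ and $t_a=40e_a/h_a$. It first merges branches 2 and 3, and so solves $P(3)$. It then merges the new branch with branch 1 or 4. The resulting value is $(8+\sqrt{1624})^2/2\approx1166.4$, which exceeds $val(P(2))$. Thus greedy merging need not be exactly optimal.

These data arise from the linear parametric SIP problem

$$\min_{\varkappa_0,\,\varkappa}\ \varkappa_0-\varepsilon u^T\varkappa\quad\text{s.t.}\quad \varkappa^T\tau-\frac12\tau^TQ\tau\le\varkappa_0\quad\forall\,\tau\in[0,1]^4 .$$

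For $\varepsilon=0$, the zero vector is optimal, and its only active index is $\tau=0$.

For small $\varepsilon>0$, take $\varkappa=40\varepsilon h$ and $\varkappa_0=800\varepsilon^2$, where $h=(h_1,\dots,h_4)^T$. This point is feasible because $h^T\tau\le[\tau]$. The four indices $\varepsilon t_a$ are active, and the multipliers $y_a$ certify optimality. The optimal value is $-800\varepsilon^2$.

By linear programming duality, the best discretization with $k$ nodes has value $-\varepsilon^2val(P(k))$ for small $\varepsilon$. The same construction applies to the data of Theorem 5.2. Hence the lower estimate in (2) is realized by linear SIP problems whose index set is a cube.

## 9. Conclusions

We have studied the problem $P(p_j,j\in J)$ with fewer branches than are needed to reach its least value. The results are as follows.

- For a fixed bound $\nu$ on the number of positive eigenvalues of $D_j$, the worst-case loss with $k\le p$ branches, relative to $R_j$, has order $(1-k/p)\rho_\nu(k)$. The upper estimate needs neither strict copositivity nor uniqueness of multipliers.
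- Relative to the total gain from splitting a fixed mean velocity, the worst-case loss is exactly $(p-k)/(p-1)$, already for $\nu=1$.
- Under Assumption 1, greedy merging attains the optimal order for each fixed $\nu$.

We have not determined whether the factor $\sqrt{\nu+1}$ in (2) can be replaced by an absolute constant. It enters the proof only through (13).

## Appendix A. Proof of Lemma 4.1

Let $0<\delta\le1$, and let $Z$ be a maximal set of unit vectors in $\mathbb R^\nu$ with mutual distances at least $\delta$. The standard volume argument gives

$$\delta^{1-\nu}\le|Z|\le2(6/\delta)^{\nu-1}. \tag{A1}$$

Indeed, $|Z|=2$ for $\nu=1$. Let $\nu\ge2$. The balls of radius $\delta$ centred at the points of $Z$ cover the sphere. Their projections therefore cover the unit ball of $\mathbb R^{\nu-1}$, which gives the lower bound. The open balls of radius $\delta/2$ are disjoint and lie between the spheres of radii $1\pm\delta/2$. Hence

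$$|Z|\le\frac{(1+\delta/2)^\nu-(1-\delta/2)^\nu}{(\delta/2)^\nu}\le2\nu\Big(\frac3\delta\Big)^{\nu-1}\le2\Big(\frac6\delta\Big)^{\nu-1}.$$

Set $\psi(L)=\sum_{i=1}^L(L^2/i)^{\nu-1}$. This function is increasing, and $\psi(L)\ge L$. By (A1),

$$\psi(L)\le\Gamma(L)\le2\cdot6^{\nu-1}\psi(L).$$

Let $H_L=\sum_{i=1}^L1/i$. Then

- $\psi(L)=L$ for $\nu=1$;
- $\psi(L)=L^2H_L$ for $\nu=2$;
- $L^{2(\nu-1)}\le\psi(L)\le2L^{2(\nu-1)}$ for $\nu\ge3$.

*(a)* Let $\Lambda\ge1$ be the least integer with $2\cdot6^{\nu-1}\psi(\Lambda)>k$. Then $\Lambda\le k$, and

- $k<2\Lambda$ for $\nu=1$;
- $k<12\Lambda^2H_\Lambda\le12\Lambda^2(1+\ln k)$ for $\nu=2$;
- $k<4(6\Lambda^2)^{\nu-1}\le(12\Lambda^2)^{\nu-1}$ for $\nu\ge3$.

In each case $\Lambda^{-2}<12\rho_\nu(k)$. If $\Lambda=1$, then $\rho_\nu(k)>1/12$. Otherwise $L=\Lambda-1\ge\Lambda/2$ satisfies $\Gamma(L)\le k$ and $L^{-2}\le48\rho_\nu(k)$.

*(b)* Let $L\ge1$ be the least integer with $\psi(L)\ge k$, so that $\Gamma(L)\ge k$. If $L=1$, there is nothing more to prove. Otherwise set $\Lambda=L-1\ge L/2$. Then $\psi(\Lambda)<k$.

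For $\nu\ne2$, this gives $\Lambda^{-2}>\rho_\nu(k)$. For $\nu=2$, it gives $\Lambda^{-2}>H_\Lambda/k$. In that case $k\le L^2H_L\le L^3$, so $H_\Lambda\ge\ln L\ge\frac13\ln k$. Since also $H_\Lambda\ge1$, we get $4H_\Lambda\ge1+\ln k$.

Thus $\Lambda^{-2}\ge\rho_\nu(k)/4$ in all cases, and $L^{-2}\ge\rho_\nu(k)/16$. ∎
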